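\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Optimal Prompt Selection\\ with Pseudo-labeled Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Unsupervised prompt learning} can use the same pseudo-labels twice, as demonstrations and as targets for choosing a prompt. Zhang et al.\ studied this in a binary model with $n$ inputs, $d$ prompts, $K$ demonstrations per input, and pseudo-labels of accuracy $p=(1+\theta)/2$. They showed that maximizing agreement on a batch of size $b$ loses at most $\sqrt{d(1/b+(K+1)/n)}/(2\theta)$ in expected accuracy against the correct prompt. In this paper, we determine the optimal loss in the same model. We propose a rule based on \emph{pairwise duels} whose loss is $O(\log d/(\kappa\theta^2n))$, where $\kappa\asymp\min\{1,\theta\sqrt K\}$, for arbitrary demonstration sets. For odd $K\ge3$ and $p$ bounded away from one, a lower bound matches this rate in all four parameters, up to the trivial ceiling $\kappa$. We also prove a stronger bound for the original agreement rule, logarithmic in $d$. Finally, we show that this rule is suboptimal in both $n$ and $K$. It can even reproduce every pseudo-label, although no input is its own demonstration.
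\end{abstract}

\section{Introduction}

A language model can be adapted to an unlabeled dataset by letting it label the data and then learning a prompt from those labels. \citet{zhang2024} proposed to keep pseudo-labeled demonstrations in the context while the prompt is learned. A good prompt can then correct a wrong pseudo-label by consulting its neighbors. The statistical question is how much of this gain survives when the prompt itself must be chosen from noisy labels.

\citet{zhang2024} gave a first answer in a binary model, recalled in Example~\ref{ex:model}. There the correct prompt has expected accuracy $q_K$, the accuracy of a majority of $K$ pseudo-labels. We call the expected shortfall from $q_K$ the \emph{regret}. Their Proposition~1 states that the \emph{agreement rule}, which maximizes agreement with the pseudo-labels on a random batch, satisfies
\begin{equation}\label{eq:old}
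\Reg\le\frac{\sqrt{d\,(1/b+(K+1)/n)}}{2\theta},\qquad \theta=2p-1.
\end{equation}
This is informative only when $n$ exceeds $dK$, whereas the number of prompts grows exponentially with their length.

Two features of the model stand in the way of an optimal rate. First, the predictions depend on the labels used to score them, and one label may be a demonstration for the entire dataset. Second, the correct prompt need not be the most accurate one once the noise is drawn. Two prompts may then disagree on many inputs and yet have nearly equal accuracy, so the usual variance condition for fast rates fails.

In this paper, we propose the \emph{duel rule}, which compares prompts in pairs and samples from an equilibrium of the resulting game. It uses $p$ and all $n$ pseudo-labels. With $\kappa=2q_K-1$, we prove that
\[
\Reg\le\frac{700\log d}{\kappa\theta^2n},
\]
and that the minimax regret has order $\min\{\kappa,\log d/(\kappa\theta^2n)\}$ for odd $K\ge3$, $n\ge4(K+1)$, and $p$ bounded away from one (Propositions~\ref{prop:duel} and~\ref{prop:minimax}). For fixed $p$, the full-batch rate $\sqrt{dK/n}$ in~\eqref{eq:old} thus becomes $\log d/n$.

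For the agreement rule itself, we improve~\eqref{eq:old} for all parameter values without further assumptions (Proposition~\ref{prop:agree}). We then show that a change of rule is necessary to reach the optimum. Even with a full batch, the agreement rule can have regret of order $\sqrt{\log d/n}$ for fixed $K$, and of order $K\log d/(n\log^3K)$ as $K$ grows (Propositions~\ref{prop:slow} and~\ref{prop:memorize}).

\section{Related Work}

\textbf{Prompt Learning without Labels.} The closest work is \citet{zhang2024}, whose model we adopt. We know of no earlier improvement of~\eqref{eq:old} and no lower bound in this model. \citet{k2p} select prompts by agreement with a teacher and obtain a selection error of order $\sqrt{\log d/b}$ from $b$ reserved observations. These must be mutually independent, which excludes shared noisy demonstrations. \citet{wu2026} compare prompts in pairs with an LLM judge. Our duels are computed from the pseudo-labels and need no judge.

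\textbf{Label Noise and Cross-validation.} For classifiers fixed in advance, logarithmic dependence on $d$ and fast rates under label noise are classical \citep{angluin,massart}. Our agreement score is instead a leave-one-out estimate for a local rule. Such estimates have distribution-free second-moment bounds \citep{rogers}, and exponential bounds when geometry limits how often a point is a neighbor \citep{celisse}. \citet{nachum} analyze the cross-validation error of the majority rule. These results concern estimating the risk of one rule, whereas we study the regret of selecting among many. Our concentration step applies the coloring method of \citet{janson} to acyclic color classes \citep{neumann}.

\textbf{Selection by Pairwise Comparisons.} An equilibrium of an antisymmetric comparison matrix is known as a maximal lottery \citep{fishburn} or von Neumann winner \citep{dudik}. We borrow this notion, along with the use of square roots of likelihood ratios \citep{tzhang} and the idea of offsetting regret by Hellinger distance \citep{foster}. The new ingredients are our payoff and the inequality in Lemma~\ref{lem:pair}.

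\textbf{Guessing Games.} Recovering every label from its neighbors is the guessing game on a digraph, which has also been studied for monotone strategies \citep{gadouleau}. Relatedly, \citet{austin} observed that a fixed label total leaks a held-out label through a negative correlation. Proposition~\ref{prop:memorize} produces a positive leak using only unweighted majorities.

\section{Our Approach}

This section sets up the model, presents the duel rule, and proves the upper bounds for both rules.

\subsection{Notations}

We begin with the model of \citet{zhang2024}.

\begin{example}\label{ex:model}
There are $n$ inputs with hidden labels $y_i\in\{\pm1\}$, and a family $\A$ of $d$ prompts, each given by an attribute vector $a\in\{\pm1\}^n$. Input $i$ has a fixed set $N_i\not\ni i$ of $K\ge1$ demonstrations. For an unknown $a_\star\in\A$, the product $y_ja_{\star,j}$ is constant on each set $N_i\cup\{i\}$. The pseudo-labels are $\tilde y_i=y_i\varepsilon_i$, where the signs $\varepsilon_i$ are independent and equal $1$ with probability $p\in(1/2,1)$. Prompt $a$ predicts
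\[
h_a(i)=a_i\sign\Big(\sum_{j\in N_i}a_j\tilde y_j\Big),
\]
where $\sign(0)$ is an independent fair coin for each pair $(i,a)$. The agreement rule draws an independent uniform $b$-subset $B$ of the inputs and returns any maximizer of $\sum_{i\in B}h_a(i)\tilde y_i$.
\end{example}

Let $\Acc(a)$ be the fraction of inputs with $h_a(i)=y_i$. Let $q_j$ be the probability that a majority of $j$ independent votes of accuracy $p$ is correct, with fair tie breaks. Since $\E\Acc(a_\star)=q_K$, a selected prompt $\hat a$ has regret
\[
\Reg=q_K-\E\Acc(\hat a),
\]
and its expected gain over the pseudo-labels is $q_K-p-\Reg$. We write
\[
\theta=2p-1,\qquad \kappa_j=2q_j-1,\qquad \kappa=\kappa_K,\qquad \eta=1-q_K,\qquad \phi_j=\min\{1,j\theta^2\}.
\]
Note that $(1-p)^K\le\eta\le e^{-K\theta^2/2}$. Define $\beta$ by $\tanh\beta=\theta$, and put $\sigma=1/\cosh\beta=\sqrt{1-\theta^2}\le e^{-\theta^2/2}$.

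The symbol $\E_0$ denotes expectation over uniform signs, and densities are taken with respect to that law. For densities $P,P'$, let $\TV=\frac12\E_0|P-P'|$ and $\Aff=\E_0\sqrt{PP'}$. We use the standard inequalities
\begin{equation}\label{eq:tv}
\TV^2\le1-\Aff^2\le2(1-\Aff).
\end{equation}
On product laws, $\Aff$ is multiplicative and $\TV$ is subadditive. If an observation $O$ has law $P$ or $P'$ according to a uniform sign $s$, then the largest value of $\E[s\hat s]$ over guesses $\hat s$ based on $O$ is $\E|\E[s\mid O]|=\TV$.

\begin{lemma}\label{lem:vote}
If $Z$ is the sum of $j$ signs, then $\kappa_j=\sigma^j\E_0|\sinh\beta Z|$. Moreover, $\kappa_j$ is nondecreasing in $j$, and $\frac25\sqrt{\phi_j}\le\kappa_j\le\sqrt{\phi_j}$.
\end{lemma}

\begin{proof}
Votes for a sign $s$ have density $\sigma^je^{s\beta Z}$, and majority is the optimal guess. So $\kappa_j$ is the total variation distance between these two densities, which gives the formula and monotonicity. Their affinity is $\sigma^j$, so~\eqref{eq:tv} gives the upper bound. For $j=2r+1$, differentiating the binomial tail gives
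\[
\frac{d\kappa_j}{d\theta}=j\binom{2r}{r}4^{-r}(1-\theta^2)^r\ge\sqrt{j/2}\,(1-j\theta^2/2).
\]
Integrating up to $\min\{\theta,j^{-1/2}\}$ yields $\kappa_j\ge\frac{5}{6\sqrt2}\sqrt{\phi_j}$. For even $j\ge2$, use $\kappa_j\ge\kappa_{j-1}$ and $\phi_{j-1}\ge\phi_j/2$. The case $j=0$ is trivial.
\end{proof}

\subsection{Prompt Selection by Pairwise Duels}

In this part, we construct the duel rule. Join each input to its demonstrations, and consider the connected components $G$ of the resulting undirected graph. Each has more than $K$ elements, and $y=s_Ga_\star$ on $G$ for some sign $s_G$. Put $Z_{a,G}=\sum_{j\in G}a_j\tilde y_j$ and
\begin{equation}\label{eq:posterior}
P_a=\prod_G\sigma^{|G|}\cosh(\beta Z_{a,G}),\qquad
\bar y_a(i)=a_i\tanh(\beta Z_{a,G})\quad(i\in G).
\end{equation}
If $a$ is the correct prompt and the $s_G$ are independent and uniform, then $P_a$ is the density of $\tilde y$, and $\bar y_a=\E[y\mid\tilde y]$. We use these formulas to define the rule. The guarantee will hold for arbitrary fixed signs.

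In a duel, two prompts are scored against the sum of their label estimates, with a bonus for likelihood:
\begin{equation}\label{eq:duel}
A(a,a')=\lambda\langle h_a-h_{a'},\,\bar y_a+\bar y_{a'}\rangle+\frac12\log\frac{P_a}{P_{a'}},
\qquad\lambda=\frac{\kappa\theta^2}{2800}.
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the standard inner product on $\mathbb R^n$. There may be no prompt that wins all its duels. However, $A$ is antisymmetric, so the minimax theorem gives a distribution $\rho$ on $\A$ with
\begin{equation}\label{eq:winner}
\sum_{a'}A(a,a')\rho(a')\le0\qquad\text{for every }a\in\A.
\end{equation}
Algorithm~\ref{alg:duel} summarizes the rule. It takes $O(dnK+d^2n)$ operations and one linear program in $d$ variables.

\begin{algorithm}[h]
\caption{The duel rule}\label{alg:duel}
\begin{algorithmic}[1]
\REQUIRE Prompts $\A$, demonstration sets $N_i$, pseudo-labels $\tilde y$, and $p$.
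\STATE Compute $h_a$ and the quantities in~\eqref{eq:posterior} for each $a\in\A$.
\STATE Form the matrix $A$ in~\eqref{eq:duel}.
\STATE Solve~\eqref{eq:winner} for $\rho$ by a fixed method that depends only on $A$.
\STATE Return $\hat a\sim\rho$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Each of two prompts has its own estimate of which one predicts better. The next lemma shows that the discrepancy between these estimates is paid for by the statistical distance between the prompts.

\begin{lemma}\label{lem:pair}
For all $a,a'\in\A$ and all values of the tie coins,
\[
\E_0\Big[\sqrt{P_aP_{a'}}\,\exp\big(\lambda\langle h_a-h_{a'},\bar y_a-\bar y_{a'}\rangle\big)\Big]\le1.
\]
\end{lemma}

\begin{proof}
The expectation factors over components, so we may assume that there is only one. Replacing $a'$ by $-a'$ and reversing its coins changes none of $h_{a'}$, $\bar y_{a'}$, $P_{a'}$. Hence we may assume that $H=\{j:a_j\ne a'_j\}$ has size $k\le l$, where $l$ is the size of its complement. Then $K\le2l$. If $k=0$, the expectation is $1$, so let $k\ge1$.

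Put $z_j=a_j\tilde y_j$, $X=\sum_{j\notin H}z_j$, and $Y=\sum_{j\in H}z_j$. Let $X_i,Y_i$ be the same sums restricted to $N_i$, and let $t_\pm=\tanh\beta(X\pm Y)$. If $i\notin H$ and $|X_i|>|Y_i|$, then $h_a(i)=h_{a'}(i)$. The inner product in the lemma is therefore at most $\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=2k|t_++t_-|\le4k,\qquad
\Sigma_2=2|t_+-t_-|\sum_{i\notin H}\one[|X_i|\le|Y_i|]\le4l.
\]
Since $e^x-1\le xe^x$ and $8\lambda\le\theta^2/4$,
\begin{equation}\label{eq:expand}
e^{\lambda(\Sigma_1+\Sigma_2)}\le1+\lambda\Sigma_1e^{k\theta^2/4}+\lambda\Sigma_2e^{l\theta^2/4}.
\end{equation}
We integrate these three terms against
\[
\pi=\sqrt{P_aP_{a'}}=\sigma^{k+l}\sqrt{\cosh\beta(X+Y)\cosh\beta(X-Y)}.
\]

For the first term, $\TV(P_a,P_{a'})=\sigma^{k+l}\E_0|\sinh\beta X\sinh\beta Y|=\kappa_k\kappa_l$. Thus~\eqref{eq:tv} and Lemma~\ref{lem:vote} give
\begin{equation}\label{eq:aff}
\E_0\pi\le1-\kappa_k^2\kappa_l^2/2\le1-\phi_k\phi_l/80.
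\end{equation}

For the other two, note that
\[
\cosh\beta(X+Y)\cosh\beta(X-Y)=\cosh^2\beta X+\sinh^2\beta Y=\sinh^2\beta X+\cosh^2\beta Y.
\]
Dividing $\sinh2\beta X$ and $\sinh2\beta Y$ by this quantity gives $t_++t_-$ and $t_+-t_-$, respectively. It follows that $\pi|t_++t_-|\le2\sigma^{k+l}|\sinh\beta X|$ and $\pi|t_+-t_-|\le2\sigma^{k+l}|\sinh\beta Y|$. Consequently,
\begin{equation}\label{eq:sigmas}
\E_0[\pi\Sigma_1]\le4k\sigma^k\kappa_l,\qquad
\E_0[\pi\Sigma_2]\le4\sigma^l\sum_{i\notin H}W_i,
\end{equation}
where $W_i=\sigma^k\E_0\big[|\sinh\beta Y|\,\one[|X_i|\le|Y_i|]\big]$.

We claim that $\kappa W_i\le4\phi_k$. If $k\theta^2\ge1$ or $k\ge K/2$, then $\phi_K\le2\phi_k$, and the claim follows from $W_i\le\kappa_k$. Otherwise, $X_i$ is a sum of at least $K/2$ uniform signs independent of $(z_j)_{j\in H}$. Its atoms have mass at most $\sqrt{2/K}$, and at most $|Y_i|+1$ of them lie in $[-|Y_i|,|Y_i|]$. Also $\E_0(|Y_i|+1)^2\le4k$, and
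\[
\sigma^{2k}\E_0\sinh^2\beta Y=\tfrac12\big[(1+\theta^2)^k-(1-\theta^2)^k\big]\le\sinh(k\theta^2)\le2k\theta^2.
\]
Cauchy--Schwarz gives $W_i\le4k\theta/\sqrt K$. The claim follows because $\kappa\le\theta\sqrt K$.

Now combine~\eqref{eq:expand}--\eqref{eq:sigmas}. Using the claim, $\kappa\kappa_l\le\sqrt2\phi_l$, and $xe^{-x/4}\le\frac32\min\{1,x\}$, the expectation in the lemma is at most
\begin{align*}
&1-\frac{\phi_k\phi_l}{80}+\frac{4\kappa\kappa_l\,k\theta^2e^{-k\theta^2/4}+16\phi_k\,l\theta^2e^{-l\theta^2/4}}{2800}\\
&\qquad\le1-\Big(\frac1{80}-\frac{9+24}{2800}\Big)\phi_k\phi_l\le1.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:duel}
On every instance of Example~\ref{ex:model}, the duel rule satisfies
\[
\E\Acc(\hat a)-p\;\ge\;q_K-p-\frac{700\log d}{(2q_K-1)(2p-1)^2\,n}.
\]
\end{proposition}

\begin{proof}
Reverse $y$, $\tilde y$, and all tie coins on one component. This negates every $h_a$ and $\bar y_a$ on that component, and preserves every $P_a$, every accuracy, and the matrix $A$. The regret therefore does not depend on the signs $s_G$, and we may take them independent and uniform. Abbreviate the index $a_\star$ by $\star$. Conditioning on $\tilde y$, the coins, and $\hat a$ gives
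\[
2n\Reg=\E\langle h_\star-h_{\hat a},y\rangle=\E\langle h_\star-h_{\hat a},\bar y_\star\rangle.
\]

Define $\Phi_a=\lambda\langle h_\star-h_a,\bar y_\star-\bar y_a\rangle+\frac12\log(P_a/P_\star)$. Then
\[
2\lambda\langle h_\star-h_a,\bar y_\star\rangle=A(a_\star,a)+\Phi_a.
\]
By~\eqref{eq:winner}, $\E A(a_\star,\hat a)\le0$. Since $\tilde y$ has density $P_\star$, Lemma~\ref{lem:pair} gives $\E e^{\Phi_a}\le1$ for each $a$. Jensen's inequality now yields
\[
4\lambda n\Reg\le\E\Phi_{\hat a}\le\log\sum_a\E e^{\Phi_a}\le\log d.\qedhere
\]
\end{proof}

\begin{remark}
Let $K\ge3$ and let $p$ be bounded away from one, so that $q_K-p$ has order $\kappa$. Bound~\eqref{eq:old} with $b=n$ certifies a gain over the pseudo-labels once $n$ has order $dK/(\kappa\theta)^2$. Proposition~\ref{prop:duel} does so once $n$ has order $\log d/(\kappa\theta)^2$. In particular, adding demonstrations never weakens the guarantee.
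\end{remark}

We next return to the agreement rule, with any batch size.

\begin{proposition}\label{prop:agree}
Let $\tau=1/b+(K+1)/n$ and $\Lambda=\tau\log d/\theta^2$. On every instance of Example~\ref{ex:model}, the agreement rule satisfies
\[
\E\Acc(\hat a)-p\;\ge\;q_K-p-\min\Big\{\sqrt{\Lambda/2},\ 2\sqrt{\eta\Lambda}+2\Lambda\Big\}.
\]
\end{proposition}

\begin{proof}
Let each $f_i$ be a function of the coins and $(\varepsilon_j)_{j\in N_i}$. We first show that
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_if_i(\varepsilon_i-\theta)-\frac{K+1}2\sum_if_i^2\Big)\le1.
\end{equation}
Color $1,\dots,n$ in order with $K+1$ colors, giving $i$ a color different from those of the earlier members of $N_i$. For a color class $I$, reveal the coins and the noise outside $I$, and then the noise in $I$ in decreasing order. Each $f_i$ with $i\in I$ is known before $\varepsilon_i$ is revealed. By Hoeffding's lemma,
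\[
M_I=\sum_{i\in I}\big[(K+1)f_i(\varepsilon_i-\theta)-(K+1)^2f_i^2/2\big]
\]
satisfies $\E e^{M_I}\le1$. The exponent in~\eqref{eq:mgf} is the average of the $K+1$ variables $M_I$, so convexity proves~\eqref{eq:mgf}.

We also use Theorem~4 of \citet{hoeffding}: the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.

Let $g_i^a=y_ih_a(i)$ and $D_a=\frac1b\sum_{i\in B}g_i^a\varepsilon_i-\frac\theta n\sum_ig_i^a$. Apply Hoeffding's theorem and lemma to the batch, and then~\eqref{eq:mgf} with $f_i=tg_i^a/n$. This gives $\E e^{tD_a}\le e^{t^2\tau/2}$. Since $\hat a$ maximizes agreement and $\E D_{a_\star}=0$, we get $2\theta\Reg\le\E\max_aD_a\le\sqrt{2\tau\log d}$. This is the first bound.

For the second, fix $a$ and put $\Delta_i=(g_i^a-g_i^{a_\star})/2\in\{0,\pm1\}$. Define
\[
r_a=-\frac1n\sum_i\Delta_i,\qquad V_a=\frac1n\sum_i\Delta_i^2,\qquad x_a=\frac1n\sum_i\Delta_i\varepsilon_i.
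\]
The event $\hat a=a$ requires $\sum_{i\in B}\Delta_i\varepsilon_i\ge0$. Given the noise and coins, Chernoff's method with parameter $u>0$ bounds the probability of the latter event by
\[
\big(1+x_a\sinh u+V_a(\cosh u-1)\big)^b\le\exp\Big(tx_a+\frac{t^2V_a}{2b}\Big),\qquad t=b\sinh u.
\]
Together with~\eqref{eq:mgf} for $f_i=t\Delta_i/n$, this shows that $\E\big[\one[\hat a=a]\exp(t\theta r_a-t^2\tau V_a/2)\big]\le1$. Summing over $a$ and applying Jensen's inequality gives, for every $t>0$,
\[
t\theta\Reg\le\log d+t^2\tau\,\E V_{\hat a}/2.
\]
Two prompts disagree only where one of them errs, so $\E V_{\hat a}\le\Reg+2\eta$. If $\Reg>0$, optimizing $t$ gives $\Reg^2\le2\Lambda(\Reg+2\eta)$. Hence $\Reg\le2\Lambda+2\sqrt{\eta\Lambda}$.
\end{proof}

\begin{remark}
Since $2\log d<d$, the first bound is always smaller than~\eqref{eq:old}. The second is of order $\Lambda$ whenever $\Lambda\ge\eta$, and $\eta$ is exponentially small in $K\theta^2$.
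\end{remark}

\section{Lower Bounds}

This section shows that the rate of the duel rule is optimal and that the agreement rule does not attain it. We take $K$ odd, so there are no tie coins for a rule to exploit. The constructions use two building blocks. A \emph{core} is a set of $K+1$ inputs, each using the other $K$ as demonstrations. A \emph{leaf} of a core uses the first $K$ members of that core and is never a demonstration itself.

\subsection{Limits of Every Selection Rule}

In this part, a rule may be randomized and may know $p$, $\A$, and all $N_i$. It has \emph{batch size $b$} if it reads only the pseudo-labels of the random batch and of the batch's demonstrations. Taking $b=n$ allows every rule. The proof uses a hypercube of hypotheses, as in \citet{assouad}.

\begin{proposition}\label{prop:minimax}
For each $p_0\in(1/2,1)$ there is $c>0$ with the following property. Let $1/2<p\le p_0$, let $K\ge3$ be odd, and let $n\ge4(K+1)$ and $d\ge2$. Every rule with batch size $b$ has, on some instance with at most $d$ prompts,
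\[
\Reg\ge c\min\Big\{\kappa,\frac{\log d}{\kappa\theta^2b}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\gamma=2/(3-(2p_0-1)^2)\in(2/3,1)$. Since $\kappa\ge\kappa_3=\theta(3-\theta^2)/2$, we have $\mu:=\gamma^2\kappa^2/\theta^2\ge1$. Put
\[
w=\lfloor\min\{\mu n/b,\,n/2\}\rfloor,\qquad \alpha=(1-\gamma)^2/900,\qquad r_0=\lceil\alpha/\kappa^4\rceil.
\]
A \emph{bundle} is a set of $w$ leaves of one core. The number $m$ of its members in $B$ satisfies $\E m\le\mu$, so $\E\kappa_m\le\theta\sqrt\mu=\gamma\kappa$.

If $r_0=1$, all bundles will share one core, and we set $J=\lfloor n/(2w)\rfloor$. If $r_0>1$, each bundle will have its own core, and we set $J=\lfloor3n/(4(w+K+1))\rfloor$. In the latter case $\kappa<2/5$, so Lemma~\ref{lem:vote} gives
\begin{equation}\label{eq:weak}
(K+1)\theta^2\le9\kappa^2,\qquad \kappa_{K+1}\le3\kappa,\qquad w\ge(K+1)/42.
\end{equation}
In both cases $Jw\ge n/120$, and $J$ bundles with their cores occupy at most $3n/4$ inputs.

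Let $r=\min\{r_0,J\}$ and $L=\min\{\lfloor\log_2d\rfloor,\lfloor J/r\rfloor\}$. Build $L$ cells of $r$ bundles each. The remaining inputs take their demonstrations among themselves. For $v\in\{\pm1\}^L$, let $a^v$ equal $v_l$ on the leaves of cell $l$, and $1$ elsewhere. Draw $v$ and the component signs uniformly and independently, and set $a_\star=a^v$. All prompts predict identically outside the bundles.

Fix a leaf $i$ in cell $l$ whose core has sign $s$, so that $y_i=sv_l$. Condition on $B$. Let $O_1$ consist of the batch pseudo-labels in the bundle of $i$. Let $O_2$ consist of the other batch pseudo-labels and all pseudo-labels outside bundles. The prediction $h_{\hat a}(i)$ is a randomized function of $(O_1,O_2)$, and these two observations are independent given $y_i$. By subadditivity of total variation,
\[
\E[y_ih_{\hat a}(i)\mid B]\le\kappa_m+\delta,
\]
where $\delta$ is the total variation distance between the laws of $O_2$ given $y_i=\pm1$.

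If $r=1$, then $v_l$ is independent of $(s,O_2)$, so $\delta=0$. If $r>1$, the information in $O_2$ about $s$ comes from its core. The information about $v_l$ comes, independently, from the other $r-1$ bundles of the cell and their cores. The posterior mean of $sv_l$ thus factors, and $\delta=\kappa_{K+1}\delta'$, where $\delta'$ is the total variation distance for testing $v_l$.

Consider one of those other bundles, with $m'$ observed leaves of sum $Y$ and core sum $X$. Its density is $\sigma^{K+1+m'}\cosh\beta(X+v_lY)$. The affinity between the cases $v_l=\pm1$ is
\[
\sigma^{K+1+m'}\E_0\Big[\cosh\beta X\cosh\beta Y\sqrt{1-\tanh^2\beta X\tanh^2\beta Y}\Big]\ge1-(K+1)m'\theta^4.
\]
Here we used $\sqrt{1-x}\ge1-x$ and, for a sum $Z$ of $j$ signs, Jensen's inequality in the form
\[
\sigma^j\E_0[\cosh\beta Z\tanh^2\beta Z]=1-\sigma^j\E_0[1/\cosh\beta Z]\le1-\sigma^{2j}\le j\theta^2.
\]
Averaging over $B$ and using~\eqref{eq:tv} and~\eqref{eq:weak}, we get $\E\delta'\le\sqrt{18(r-1)\kappa^4}\le\sqrt{18\alpha}$. Hence $\E\delta\le(1-\gamma)\kappa/2$.

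The correct prompt has $\E[y_ih_{a_\star}(i)]=\kappa$. So the regret, averaged over our random instance, is at least $(1-\gamma)\kappa Lrw/(4n)$. The choices of $L,r,w$ give $Lrw/n\ge c'\min\{1,\log d/(\kappa^2\theta^2b)\}$, with $c'>0$ depending only on $\gamma$.
\end{proof}

\begin{remark}
A prompt chosen without the data has regret at most $\kappa$. Indeed, $y_ih_a(i)$ is an odd sign-valued function of $K$ votes, so its mean is at least $-\kappa$. Under the conditions of Proposition~\ref{prop:minimax}, the minimax regret over all rules is therefore
\[
\Theta\Big(\min\Big\{\kappa,\frac{\log d}{\kappa\theta^2n}\Big\}\Big),
\]
with constants depending only on $p_0$. Below the ceiling $\kappa$, it has order $\log d/(\theta^3\sqrt K\,n)$ for $K\le\theta^{-2}$, and $\log d/(\theta^2n)$ for larger $K$.
\end{remark}

\subsection{Slow Rates for the Agreement Rule}

In this part, we show that the square root in Proposition~\ref{prop:agree} cannot be removed. The competing prompts repair a group of errors made by $a_\star$ but introduce slightly more errors elsewhere.

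\begin{proposition}\label{prop:slow}
For each $p$ there are $c,C>0$ such that, if $K$ is odd and $CK\le\log d\le c\eta b$, then on some instance with $n$ inputs and at most $d$ prompts the agreement rule has
\[
\Reg\ge c\sqrt{\eta\log d/b},
\]
whichever maximizer it returns.
\end{proposition}

\begin{proof}
Put $\alpha=\sigma/500$, $J=\lceil1/\eta\rceil$, $L=\lfloor\frac12\log_2d\rfloor$, and
\[
M=L\Big\lfloor\frac{\eta n}{16L}\Big\rfloor,\qquad \nu=\frac{Mb}n,\qquad \delta=\alpha M\sqrt{L/\nu},\qquad w=\lceil\kappa M-\delta\rceil.
\]
Taking $C$ large and $c$ small makes $L$ and $\nu/L$ exceed any given function of $p$. In particular, $M\ge\eta n/32$ and $0\le w\le M$. Since $\eta\ge(1-p)^K$, we also have $J+1\le\sqrt d$.

Let $y=a_\star\equiv1$. Take $J$ cores, called \emph{hubs}, with $w$ leaves each. Take $\lceil M/K\rceil$ further cores carrying $M$ pairs of leaves, with at most $K$ pairs per core and both members of a pair on the same core. This uses at most
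\[
(J+1)(K+1)+(J+4)M\le6K/\eta+n/4\le n
\]
inputs. Attach the remaining inputs as unpaired leaves of a core that is not a hub. Split the pairs into $L$ equal blocks, and number the members of each pair $0$ and $1$. For $j\le J$ and $v\in\{0,1\}^L$, let $a^{j,v}$ equal $-1$ on the leaves of hub $j$ and on member $v_l$ of each pair in block $l$, for every $l$. Let it equal $1$ elsewhere. With $a_\star$, there are $J2^L+1\le d$ prompts.

Write $g_i=h_{a_\star}(i)$, and let $T$ be the sum of $g_i$ over one member of each pair. Then $\E T=\kappa M$ and $\Var T\le4\eta KM\le4M/\theta^2$. Every $a\ne a_\star$ satisfies
\begin{equation}\label{eq:loss}
n\big(\Acc(a_\star)-\Acc(a)\big)=\sum_{i:a_i=-1}g_i\ge T-w.
\end{equation}

With probability at least $1-1/e$, the vote passed by some hub to its leaves is $-1$. Condition on the pseudo-labels of the hubs in this event, and fix such a hub $j$. Let $X_l^e$ be the sum of $g_i\tilde y_i$ over the members numbered $e$ in block $l$ that lie in $B$. The best $a^{j,v}$ exceeds $a_\star$ in number of batch agreements by
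\[
F+\frac12\sum_l|X_l^0-X_l^1|,\qquad F=\sum_{i\in B}f_i\tilde y_i,
\]
where $f_i=1$ on the leaves of hub $j$, $f_i=-g_i/2$ on paired leaves, and $f_i=0$ elsewhere.

Given all core pseudo-labels, $F$ has mean $\theta(w-T)b/n$ and variance at most $\frac bn\sum_if_i^2\le2\nu$. Since $T$ is independent of the hubs, averaging over the other cores gives mean at least $-\alpha\sqrt{L\nu}$ and variance at most $6\nu$. By Chebyshev's inequality, $F>-2\alpha\sqrt{L\nu}$ with probability at least $0.95$.

The number of batch members in block $l$ has mean $2\nu/L$ and variance at most $2\nu/L$. It is thus at least $\nu/L$ except with probability at most $2L/\nu$. Given $B$ and the cores, $X_l^0-X_l^1$ is a sum of that many independent signs, each of variance $\sigma^2$. The Berry--Esseen theorem gives
\[
\Pr\big(|X_l^0-X_l^1|\le8\alpha\sqrt{\nu/L}\big)\le\frac{16\alpha}{\sigma\sqrt{2\pi}}+O\big(\sqrt{L/\nu}\big)\le0.025,
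\]
where the implied constant depends only on $p$. By Markov's inequality, with probability at least $0.95$, at least half the blocks exceed this threshold. In that case $\frac12\sum_l|X_l^0-X_l^1|\ge2\alpha\sqrt{L\nu}$.

Hence $\Pr(\hat a\ne a_\star)\ge0.9(1-1/e)>1/2$. From~\eqref{eq:loss},
\[
n\Reg\ge\E\big[(T-w)\one[\hat a\ne a_\star]\big]\ge\frac{\delta-1}2-\frac{2\sqrt M}\theta\ge\frac\delta4,
\]
because $\delta\ge\alpha\sqrt{LM}$ and $L$ is large. Finally, $\delta/n\ge\alpha\sqrt{\eta L/(32b)}$.
\end{proof}

\begin{remark}
Fix $p$, and let $K\ge3$ be odd, $n\ge4(K+1)$, $\log d\ge CK$, and $b\le n/(K+1)$. Propositions~\ref{prop:agree}--\ref{prop:slow} show that the worst-case regret of the agreement rule has the exact order
\[
\min\Big\{1,\ \sqrt{\frac{(1-q_K)\log d}{b}}+\frac{\log d}b\Big\},
\]
with constants depending only on $p$. If $K$ is also fixed, this holds for all $b\le n$.
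\end{remark}

\subsection{Memorization of Pseudo-labels}

In this part, we show that the factor $K$ in the linear term of Proposition~\ref{prop:agree} is necessary up to logarithms. We design demonstration sets for which a few linear constraints force every vote to reveal the excluded pseudo-label.

\begin{proposition}\label{prop:memorize}
There are absolute constants $c,C>0$ such that, if $K\ge5$ is odd, $b=n\ge K^2$, and $\log d\ge CK\log K$, then on some instance with at most $d$ prompts the agreement rule has
\[
\Reg\ge c\,(q_K-p)\min\Big\{1,\frac{K\log d}{n\log^3K}\Big\},
\]
whichever maximizer it returns.
\end{proposition}

\begin{proof}
Let $m\ge1$ be the largest integer with $2m2^m\le K$, and put $Q=2^m$, so that $Q\asymp K/\log K$. A \emph{gadget} consists of the grid $\{0,\dots,Q-1\}^2$ and two cores. It has $M=Q^2+2(K+1)$ inputs.

Let $I_k(u)$ be the dyadic interval of length $2^k$ containing $u$, and put $I'_k(u)=I_{k+1}(u)\setminus I_k(u)$. The intervals $I'_0(u),\dots,I'_{m-1}(u)$ partition $\{0,\dots,Q-1\}\setminus\{u\}$. For a grid point $i=(u,v)$, define
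\[
N_i^0=\bigcup_{k=0}^{m-1}I'_k(u)\times\big(I_{m-k}(v)\setminus\{v\}\big).
\]
This set omits $i$ and has odd size $K_0=(m-1)Q+1$. For a sign vector $z$, write $z(R)=\sum_{j\in R}z_j$. Then
\begin{equation}\label{eq:grid}
z(N_i^0)=z_i+o_i,\qquad
o_i=\sum_{k=0}^{m-1}z\big(I'_k(u)\times I_{m-k}(v)\big)-z\big(I_m(u)\times\{v\}\big).
\end{equation}

The offsets $o_i$ depend only on the sums of $z$ over dyadic rectangles of area $Q$. There are $(m+1)Q\le K$ such rectangles, and each sum takes $Q+1$ values. So some set $\mathcal C$ containing at least a fraction $(Q+1)^{-K}$ of all grid patterns has all these sums constant. Fix the corresponding offsets. By~\eqref{eq:grid}, each $o_i$ is even and $|o_i|\le K_0+1\le K-K_0$.

Form $N_i$ by adding to $N_i^0$ exactly $(K-K_0-o_i)/2$ members of the first core and $(K-K_0+o_i)/2$ members of the second. Let $\mathcal F$ be the set of patterns that lie in $\mathcal C$ on the grid, equal $1$ on the first core, and equal $-1$ on the second. Every $z\in\mathcal F$ satisfies $\sign z(N_i)=z_i$ throughout the gadget. The density of $\mathcal F$ in $\{\pm1\}^M$ is $\mu\ge(Q+1)^{-K}4^{-K-1}$.

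Draw $\lceil M/\mu\rceil$ independent uniform attribute vectors on the gadget. The probability that some $\tilde y$ has no drawn $a$ with $(a_j\tilde y_j)_j\in\mathcal F$ is at most $2^Me^{-M}<1$. Fix a successful draw and add the all-ones vector. The resulting family $\mathcal U$ has $\log|\mathcal U|\le CK\log K$. For every $\tilde y$, it contains a prompt with $h_a=\tilde y$ on the gadget.

Now take
\[
g=\min\Big\{\Big\lfloor\frac{n-K-1}M\Big\rfloor,\Big\lfloor\frac{\log d}{CK\log K}\Big\rfloor\Big\}
\]
disjoint gadgets. We have $g\ge1$, since $M+K+1\le K^2/4+3(K+1)\le K^2$. The remaining inputs take demonstrations among themselves, and all prompts equal $1$ there. Let $\A=\mathcal U^g$ and $y=a_\star\equiv1$. Every maximizer of agreement reproduces $\tilde y$ on all gadgets and predicts as $a_\star$ elsewhere. Thus $\Reg=(q_K-p)gM/n$, and $M\ge Q^2$ gives the claim.
\end{proof}

\begin{remark}
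If $n$ is a multiple of $M$, the gadgets can fill the dataset. With $\log d=O(n\log^3K/K)$, the agreement rule then returns exactly the pseudo-labels and gains nothing. On the same instance, for fixed $p$, the duel rule has expected accuracy $1-O(\log^3K/K)$.
\end{remark}

\section{Conclusion}

We determined the minimax regret of prompt selection with pseudo-labeled demonstrations in the model of \citet{zhang2024}, for odd $K\ge3$ and $p$ bounded away from one. For fixed $p$, the duel rule has regret $O(\log d/n)$ whatever the number and arrangement of the demonstrations. The agreement rule also needs only logarithmic dependence on $d$, but it can converge more slowly and can memorize the noise.

Some questions remain open. The duel rule uses the value of $p$ and evaluates each prompt on the whole dataset, and we have not removed either requirement. For the agreement rule, we have not determined the sharp dependence on $p$. When $b>n/(K+1)$, our bounds for it also leave a factor $\log^3K$ in the linear term and a factor of order at most $\sqrt K$ in the square-root term.

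\end{document}
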